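# Matched Filters Stabilize the Generation of Diffused Graph Signals, and No Fixed Filter Is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-aware generative models add a learned vector field to a prescribed reference filter. Existing stability theory treats the two terms separately, although the filter determines which field has to be learned. We study this dependence for population-optimal topological flow matching, with an independent coupling and an isotropic Gaussian prior. The data are independent bounded sources plus Gaussian noise, diffused by a graph filter. We first prove that no reference filter is stable for all such data. For every continuous, time-invariant filter there are a first-order diffusion and $N$-node random graphs of bounded expected degree on which changing each edge weight by a factor $1\pm O(N^{-1/2})$ almost completely decorrelates the samples generated from one seed. In these instances, no map with Lipschitz constant $o(\sqrt N)$ or receptive fields of size $o(N)$ approximates the optimal generator appreciably better than the zero map. We then prove that, for a positive low-pass diffusion and a sufficiently wide prior, a polynomial reference filter matched to the diffusion gives stability constants independent of the graph and of its size. Changing the filter alone can thus reduce the output variation from order $\sqrt N$ to order one. The results concern the seed-to-sample map; the generated distribution is exact under either filter.

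## I. Introduction

Generative models for signals on networks can use the graph in two places: in the neural network that is trained, and in the reference dynamics that the network corrects. Topological Schrödinger bridges [3] and topological flow matching [4] take a graph filter as the reference drift, usually heat diffusion. Since graphs are measured with error, one would like to know which filter makes the trained model robust.

**Stabilizing filters.** Schmidt and Mateos [1] bound the effect of a graph perturbation on dynamics made of a filter and a graph neural network (GNN), building on [2], [5]. Their bound is the product of a structural term and a factor exponential in the one-sided Lipschitz constant of the drift. They minimize the filter's share of the bound under a smoothing constraint, and leave the GNN's share to regularization. However, the GNN is trained after the filter is chosen, and its regression target depends on that choice. If the target is unstable, a well-regularized network cannot fit it. The open question is how much a filter can do for the complete trained model.

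**Contributions.** We answer this question for diffused sources, a standard signal model on graphs [6], and for the training objective used in [1].

1. *No fixed filter is universal* (Theorem 1, Corollary 1). For any continuous time-invariant filter, we construct sparse random graphs and a first-order diffusion on which the optimal generator is almost maximally sensitive to the graph and to the seed. It is also nearly orthogonal to all size-independently Lipschitz or local maps. This covers the graph-agnostic choice, heat diffusion and the filters designed in [1].
2. *Matched filters are stable* (Theorem 2, Proposition 1). Suppose the data are diffused by a positive response $g$. If the reference response $h$ makes $g\sinh(h)/h$ nearly constant and the prior is wide enough, then the optimal generator has size-independent stability constants on every graph whose spectrum lies in the design interval. For low-pass $g$, such an $h$ can be a polynomial with $h(0)=0$ and $h\le0$, as in [1].

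Corollary 2 combines the two. With the same graphs, data and prior, two reference filters give output variations of order $\sqrt N$ and of order one.

**Innovations in context.** First-order phase transitions along a denoising path were identified as an obstacle to sampling by physics methods in [7]. Montanari and Vu [8] prove failures of diffusion samplers on easy targets, assuming a gap between statistical and computational thresholds. El Alaoui, Montanari and Sellke [9] rule out stable samplers when the target law is itself chaotic. Our lower bound is unconditional, and its target is a linear image of a product measure that depends smoothly on the graph. Lipschitz and stability bounds for the graph-agnostic flow map are known under curvature or support assumptions [10], [11]. By Theorem 1, its Lipschitz constant cannot be size-independent for the signals considered here.

Equalizing the signal-to-noise ratio (SNR) across graph frequencies is proposed in [12], which analyzes linear estimation errors and numerical stiffness. Our matched filter is an approximate equalizer of this kind. To our knowledge, it has not been shown before that the reference filter can change the stability of the optimal nonlinear generator by a factor growing with the graph.

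The proof of Theorem 1 draws on the all-or-nothing transition and overlap gap of sparse regression [13], [14], and on the reversible-chain argument of Huang and Sellke [15]. Two dimension-free estimates, Lemmas 1 and 2, connect these static phenomena to the deterministic flow. Theorem 2 uses the decomposition of Bauerschmidt and Bodineau [16].

**Paper outline.** Section II describes the model. Section III treats fixed filters, Section IV treats matched filters, and Section V discusses the scope of the results. Proofs are in the appendices.

## II. Preliminaries and Problem Statement

### A. Diffused Graph Signals

Let $\mathbf L$ be the normalized Laplacian of a weighted undirected graph on $N$ nodes, with self-loops allowed. Its spectrum lies in a compact interval $\mathcal D\subseteq[0,2]$. A response $f$ on $\mathcal D$ defines the filter $f(\mathbf L)$. We consider data of the form

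$$\mathbf x_1=g(\mathbf L)(\mathbf s+\xi\mathbf n).\tag{1}$$

The sources $s_i$ are i.i.d. with mean zero, variance one and $|s_i|\le\bar s$. The noise $\mathbf n\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $\mathbf s$, $\xi>0$, and $g$ is a polynomial that is positive on $\mathcal D$.

### B. Topological Flow Matching

The prior sample is $\mathbf x_0=R\mathbf z$, where $R>0$ and the *seed* $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $(\mathbf s,\mathbf n)$. For the reference drift $h(\mathbf L)\mathbf x$, the conditional paths of [4] and [1, Alg. 1] simplify to

$$\mathbf x_t=\alpha_t(\mathbf L)\mathbf x_0+\beta_t(\mathbf L)\mathbf x_1,\qquad \alpha_t=\frac{\sinh((1-t)h)}{\sinh h},\quad \beta_t=\frac{\sinh(th)}{\sinh h}.\tag{2}$$

Ratios at $h=0$ are defined by continuity, so $h\equiv0$ gives ordinary flow matching. Training regresses the total drift $\mathbf b_t(\mathbf x)=h(\mathbf L)\mathbf x+\mathbf u_t(\mathbf x)$ onto $\dot{\mathbf x}_t$. The population minimizer and the excess loss of a drift $\mathbf b$ are

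$$\mathbf b^\star_t(\mathbf x;\mathbf L)=\mathbb E[\dot{\mathbf x}_t\mid\mathbf x_t=\mathbf x],\qquad \mathcal L(\mathbf b)=\int_0^1\mathbb E\|\mathbf b_t(\mathbf x_t)-\mathbf b_t^\star(\mathbf x_t)\|^2dt .$$

The *optimal generator* $\Phi^h(\mathbf z;\mathbf L)$ is the time-one solution of the ordinary differential equation with drift $\mathbf b_t^\star$, started from $R\mathbf z$. It is permutation equivariant, and its law is exactly that of (1).

### C. Problem Formulation

Given a perturbed Laplacian $\widetilde{\mathbf L}$ on the same labeled nodes, we study

$$\mathbb E\|\Phi^h(\mathbf z;\widetilde{\mathbf L})-\Phi^h(\mathbf z;\mathbf L)\|^2 .$$

Here $\widetilde{\mathbf L}$ replaces $\mathbf L$ throughout (1) and (2), so it enters both the filter and the optimal corrector. Variation at a common seed is what the experiments in [1] measure and what its coupling proof controls. We also study sensitivity to the seed, which involves only the nominal graph. The question is for which $h$ these sensitivities stay bounded as $N$ grows.

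## III. Instability of Fixed Filters

### A. A Family of Sparse Graphs

We use networks of overlapping groups. Given $\xi,\rho\in(0,1/2)$, an integer $k$ and a multiple $N$ of $k$, set

$$\Lambda=\log(1/\rho),\qquad \omega=\rho\Lambda,\qquad \ell=\lceil\xi^2\omega k\rceil,\qquad m=\ell N/k .$$

**Graph.** There are $\ell$ layers of $N/k$ groups each. Independently for each node $i$ and layer $j$, the node joins a uniformly random group and draws a phase $\vartheta_{ij}$, uniform on the circle $\mathbb R/2\mathbb Z\cong[-1,1)$. Its membership strength is $f_{ij}\propto\rho^{|\vartheta_{ij}|}$, scaled so that $\mathbb Ef_{ij}^2=1$. The mean strength $\bar f$ satisfies $\bar f^2\le2/\Lambda$.

Let $\mathbf F\in\mathbb R^{m\times N}$ be the group-by-node matrix of strengths, and take $\mathbf F^\top\mathbf F$ as the adjacency matrix. The normalized Laplacian $\mathbf L$ has spectrum in $\mathcal D=[0,1]$, and each node has at most $k\ell$ other neighbors in expectation.

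**Data.** Each node belongs to an active set $S$ independently with probability $\rho$. In (1), take

$$\mathbf s=\frac{\mathbf 1_S-\rho\mathbf 1}{\sqrt{\rho(1-\rho)}},\qquad g(\lambda)=1+\omega^{-1/2}\ell\bar f^2(1-\lambda).\tag{3}$$

Up to scale, $g$ is one step of lazy diffusion.

**Perturbations.** Fix $\nu\ge1$. To obtain $\widetilde{\mathbf L}$, add to every phase an independent uniform increment in $[-\sqrt{\nu/N},\sqrt{\nu/N}]$. No edge is created or removed. Edge weights change by factors within $\exp(\pm2\Lambda\sqrt{\nu/N})$, and entries of $\mathbf I-\mathbf L$ by factors within $\exp(\pm4\Lambda\sqrt{\nu/N})$. Since $\mathbf I-\mathbf L$ has nonnegative entries and norm one,

$$\|\widetilde{\mathbf L}-\mathbf L\|_2=O(N^{-1/2}),\qquad\|\widetilde{\mathbf L}-\mathbf L\|_F=O(1).\tag{4}$$

To obtain a perturbed seed $\widetilde{\mathbf z}$, redraw each entry of $\mathbf z$ independently with probability $\nu/N$.

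### B. Loss of Correlation

Expectations in this section include the random graph.

**Theorem 1.** *Let $h:[0,2]\to\mathbb R$ be continuous and let $\tau\in(0,1/2]$. There are $\xi,\rho,k,\nu$, depending only on $h$ and $\tau$, such that for all sufficiently large multiples $N$ of $k$ and all $R>0$, the model of Section III-A satisfies*

$$\mathbb E\|\Phi^h(\mathbf z;\widetilde{\mathbf L})-\Phi^h(\mathbf z;\mathbf L)\|^2\ge2(1-\tau)\,\mathbb E\|\mathbf x_1\|^2,\tag{5}$$

$$\mathbb E\|\Phi^h(\widetilde{\mathbf z};\mathbf L)-\Phi^h(\mathbf z;\mathbf L)\|^2\ge2(1-\tau)\,\mathbb E\|\mathbf x_1\|^2.\tag{6}$$

*Proof.* See Appendix B.

Two independent samples are at mean squared distance $2\,\mathbb E\|\mathbf x_1\|^2\ge2N$. A vanishing graph perturbation therefore moves the output almost as far as drawing a new sample would. So does redrawing $\nu$ seed entries on average.

The next result shows that the instability cannot be removed by approximating the optimal generator with a better-behaved one.

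**Corollary 1.** *In the setting of Theorem 1, let $\Psi(\mathbf z;\mathbf L)$ be a measurable map with arbitrary dependence on the graph. Suppose that, uniformly over graphs, either it is $o(\sqrt N)$-Lipschitz in $\mathbf z$, or each output entry depends on $o(N)$ entries of $\mathbf z$. Then*

$$\liminf_{N\to\infty}\frac{\mathbb E\|\Psi-\Phi^h\|^2}{\mathbb E\|\Phi^h\|^2}\ge1-\tau .$$

*Moreover, every Lipschitz drift $\mathbf b$ with one-sided Lipschitz constant at most $m_b\ge0$, uniformly over times and graphs, satisfies*

$$e^{2m_b}\big(R^2+\mathcal L(\mathbf b)\big)\ge\frac{N}{64\nu}.\tag{7}$$

*Proof.* See Appendix C.

The constant $m_b$ governs the amplification factor in [1, Thm. 1]. By (7), for fixed $R$, keeping that factor bounded forces an excess training loss proportional to $N$, whatever the architecture.

### C. The Mechanism

The diffusion (3) strongly amplifies about $m\ll N$ linear measurements of the sources. Along (2), these measurements emerge from the noise first. The law of $\mathbf x_t$ stays nearly Gaussian, and the flow nearly linear, until the accumulated information equals the entropy of $S$. At that moment $S$ becomes approximately decodable, and the flow commits to it.

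The generator must therefore select an active set that fits its seed about as well as information theory allows. Two such sets either nearly coincide or are nearly disjoint, because $v\mapsto\log(1+v)$ is strictly concave. The selected set can only change appreciably by jumping, and the proof shows that it jumps under almost every small perturbation.

## IV. Matched Graph Filters

### A. The Matching Condition

The mechanism above needs different frequencies to be revealed at different rates. Near $t=1$, the ratio of data amplitude to prior amplitude at frequency $\lambda$ is proportional to $g\sinh(h)/h$. With a wide prior, the sources are revealed only near $t=1$. This motivates the *mismatch*

$$\Delta=\frac1{2\xi^2}\operatorname{osc}_{\mathcal D}\log\Big(g\,\frac{\sinh h}{h}\Big)+\frac{1}{\xi R}\max_{\mathcal D}\,g\,|\sinh h|,\tag{8}$$

where $\operatorname{osc}$ denotes the maximum minus the minimum.

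**Theorem 2.** *Consider (1) with any source law as in Section II-A. Let $h$ be a polynomial, and suppose that $\Delta\le1/(2\bar s^2)$. There is a constant $C$, depending only on $g,h,\xi,R,\bar s,\mathcal D$, such that the following hold for all $N$ and all symmetric $\mathbf L,\widetilde{\mathbf L}$ with spectra in $\mathcal D$.*

*(i) The drifts $\mathbf b_t^\star(\cdot\,;\mathbf L)$, $t\in[0,1]$, and the generator $\Phi^h(\cdot\,;\mathbf L)$ are $C$-Lipschitz.*

*(ii) $\mathbb E\|\Phi^h(\mathbf z;\widetilde{\mathbf L})-\Phi^h(\mathbf z;\mathbf L)\|^2\le C\|\widetilde{\mathbf L}-\mathbf L\|_F^2$.*

*(iii) There is a one-hidden-layer drift*

$$f^{(0)}_t(\mathbf L)\mathbf x+f^{(2)}_t(\mathbf L)\,\sigma_t\big(f^{(1)}_t(\mathbf L)\mathbf x\big),$$

*with smooth responses and a pointwise nonlinearity that do not depend on the graph, whose generator is within $C'\Delta\sqrt N$ of $\Phi^h$ at every seed. The constant $C'$ depends only on $g,\xi,\bar s,\mathcal D$ and an upper bound for $|h|$ on $\mathcal D$.*

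*Proof.* See Appendix D.

No Lipschitz assumption is made on the learned field here; that property follows from the choice of filter. For the relative perturbations $\widetilde{\mathbf L}=\mathbf L+\frac12(\mathbf E\mathbf L+\mathbf L\mathbf E)$ of [1], [5], with $\|\mathbf E\|_2\le\varepsilon$, we have $\|\widetilde{\mathbf L}-\mathbf L\|_F\le2\varepsilon\sqrt N$. If the spectrum stays in $\mathcal D$, the root-mean-square error per node is thus at most $2\sqrt C\,\varepsilon$.

### B. Polynomial Construction and Separation

**Proposition 1.** *Let $\mathcal D=[0,\bar\lambda]$, and suppose that $0<g\le g(0)$ on $\mathcal D$. Define $h^\star\le0$ by*

$$\frac{\sinh h^\star(\lambda)}{h^\star(\lambda)}=\frac{g(0)}{g(\lambda)} .$$

*For every $\Delta_0>0$ there is a polynomial $h$, with $h(0)=0$ and $\min h^\star\le h\le0$ on $[0,2]$, such that $\Delta\le\Delta_0$ for all sufficiently large $R$.*

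*Proof.* See Appendix E.

The matched reference damps most the frequencies that the diffusion attenuates most. Smoothing, which [1] imposes as a design constraint, arises here from the pursuit of stability.

**Corollary 2.** *Let $h$ be continuous on $[0,2]$, and take the graphs, data and perturbation of Theorem 1 with $\tau=1/2$. There are a polynomial $h'$ with $h'(0)=0$ and $h'\le0$ on $[0,2]$, a prior scale $R$ and a constant $C$, all independent of $N$, such that for large $N$*

$$\mathbb E\|\Phi^{h}(\mathbf z;\widetilde{\mathbf L})-\Phi^{h}(\mathbf z;\mathbf L)\|^2\ge N,\qquad \mathbb E\|\Phi^{h'}(\mathbf z;\widetilde{\mathbf L})-\Phi^{h'}(\mathbf z;\mathbf L)\|^2\le C .$$

*Proof.* See Appendix E.

## V. Conclusion

For diffused sources, the reference filter can decide whether the field targeted by topological flow matching has size-independent stability. No continuous time-invariant filter ensures this for all diffusions. A filter matched to a positive low-pass diffusion does, given a wide enough prior, by whitening the data along the path.

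The results have limits. The degrees in Theorem 1 are large constants that depend on the filter, and the graph perturbation is relative edge by edge; we do not claim it has the matrix form used in [1]. The instability concerns the seed-to-sample map and the fit to the training objective. It does not exclude models that reach the right distribution by another route. Time-varying filters, stochastic samplers and optimal transport couplings are not treated.

## Appendix A: The Whitened Flow

Fix the graph. Define the responses

$$r_t=\frac{\beta_t}{R\alpha_t},\quad e_t=gr_t,\quad q_t=\frac{e_t^2}{1+\xi^2e_t^2},\quad \Sigma_t=R^2\alpha_t^2+(1+\xi^2)\beta_t^2g^2,\quad a_t=\frac{\beta_tg}{\sqrt{\Sigma_t}},$$

with $q_1=\xi^{-2}$. Then $a_t^2=q_t/(1+q_t)\le1/(1+\xi^2)$. Let $\theta=\log(t/(1-t))$ be the logit time and let $\eta=|h(\lambda)|$. The inequalities $0\le\coth y-1/y\le1$ give

$$1\le\partial_\theta\log r_t\le K_h:=1+\tfrac12\max_{\mathcal D}|h|,\qquad|\partial_\eta\log r_t|\le1.\tag{9}$$

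Write $\mathbf A_t=a_t(\mathbf L)$, $\mathbf Q_t=q_t(\mathbf L)$, $\mathbf C_t=\mathbf A_t(\mathbf I-\mathbf A_t^2)^{-1}$ and $\mathbf D_t=\dot{\mathbf A}_t(\mathbf I-\mathbf A_t^2)^{-1}$.

The whitened interpolant $\mathbf W_t=\Sigma_t(\mathbf L)^{-1/2}\mathbf x_t$ equals $\mathbf A_t\mathbf s+\mathbf G_t$. The Gaussian process $\mathbf G_t$ is independent of $\mathbf s$, has independent graph Fourier coordinates, and has covariance $\mathbf I-\mathbf A_t^2$. The posterior of $\mathbf s$ given $\mathbf W_t=\mathbf w$ has density proportional to

$$\exp\big(\langle\mathbf C_t\mathbf w,\mathbf s\rangle-\tfrac12\mathbf s^\top\mathbf Q_t\mathbf s\big)\tag{10}$$

with respect to the source law. Call its mean $\boldsymbol\mu_t(\mathbf w)$. Since $\mathbb E[\dot{\mathbf G}_t\mid\mathbf G_t]=-\mathbf A_t\mathbf D_t\mathbf G_t$, the optimal flow in whitened coordinates is

$$\dot{\mathbf w}_t=\mathbf D_t\big(\boldsymbol\mu_t(\mathbf w_t)-\mathbf A_t\mathbf w_t\big),\qquad\mathbf w_0=\mathbf z,\qquad\Phi^h=\sqrt{1+\xi^2}\,g(\mathbf L)\mathbf w_1.\tag{11}$$

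For fixed $N$ this field is smooth and globally Lipschitz, because the sources are bounded. Hence $\mathbf w_t$ has the law of $\mathbf W_t$.

We use the following standard facts [17]. The mutual information between $\mathbf s$ and the observation of $\mathbf X\mathbf s$ in standard Gaussian noise depends only on $\mathbf Q=\mathbf X^\top\mathbf X$; call it $\mathsf I(\mathbf Q)$. Its gradient is $\frac12\mathsf M(\mathbf Q)$, where the expected posterior covariance $\mathsf M(\mathbf Q)$ is nonincreasing in $\mathbf Q$ and satisfies $\mathbf 0\preceq\mathsf M\preceq\mathbf I$. In particular, $\mathsf I$ is monotone and $\frac12$-Lipschitz in trace norm.

The first lemma says that the flow hardly moves while its law is nearly Gaussian.

**Lemma 1.** *Let $\mathcal K_t=\frac12\log\det(\mathbf I+\mathbf Q_t)-\mathsf I(\mathbf Q_t)$. For every $\epsilon\in(0,1)$,*

$$\mathbb E\|\mathbf w_t-\mathbf z\|^2\le5\epsilon^2\operatorname{tr}\mathbf A_t^2+2\log(1/\epsilon)\,\mathcal K_t .$$

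*Proof.* Work in graph Fourier coordinates. Since $\mathbf W_t$ is centered with identity covariance, $\mathcal K_t$ is its relative entropy with respect to $\mathcal N(\mathbf 0,\mathbf I)$. The gradient of the corresponding log density ratio is $\boldsymbol\psi=\mathbf C_t(\boldsymbol\mu_t-\mathbf A_t\mathbf w)$. Thus $\dot w_i=(\dot a_i/a_i)\psi_i$, and the continuity equation gives

$$\dot{\mathcal K}_t=\sum_i(\dot a_i/a_i)\,\mathbb E\psi_i^2 .$$

Split the motion of coordinate $i$ at the time when the increasing function $a_i$ equals $\epsilon a_i(t)$. By Jensen's inequality, $\mathbb E(\mu_i-a_iW_i)^2\le\mathbb E(s_i-a_iW_i)^2=1-a_i^2$. So $\|\dot w_i\|_{L^2}\le\dot a_i/\sqrt{1-a_i^2}$, and the first part has $L^2$ norm at most $\arcsin(\epsilon a_i(t))\le\frac\pi2\epsilon a_i(t)$.

By Cauchy–Schwarz, the second part has mean square at most $\log(1/\epsilon)\int_0^t(\dot a_i/a_i)\mathbb E\psi_i^2$. Combine the two parts and sum over $i$. ∎

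The second lemma says that the flow keeps the sources once they can be decoded.

**Lemma 2.** *Let $0<t_1<t_2<1$ differ by $\zeta$ in logit time. Draw $\mathbf s^\sharp$ from the posterior (10) at $(t_2,\mathbf w_{t_2})$. Then*

$$\|\Phi^h-\mathbf s^\sharp\|_{L^2}\le\|\mathbf x_1-\mathbf s\|_{L^2}+\Big(2+K_h\log\frac1{1-e^{-\zeta}}\Big)\sqrt{\operatorname{tr}\mathsf M(\mathbf Q_{t_1})}.$$

*Proof.* Put $\mathsf m=\sqrt{\operatorname{tr}\mathsf M(\mathbf Q_{t_1})}$, and evaluate all responses at $\mathbf L$. Let $\mathbf y_t=\beta_t^{-1}\mathbf x_t=\mathbf x_1+r_t^{-1}\mathbf z$, and let $\varphi(\mathbf y)=\mathbb E[\mathbf s\mid\mathbf y_{t_1}=\mathbf y]$. For $t\ge t_1$, define

$$\varphi_t(\mathbf y)=\mathbb E\,\varphi\big(\mathbf y+(r_{t_1}^{-2}-r_t^{-2})^{1/2}\mathbf z'\big),$$

where $\mathbf z'$ is a fresh standard Gaussian vector.

Condition on $(\mathbf s,\mathbf n)$, and expand $\varphi(\mathbf y_{t_1})-\mathbf s$ in Hermite polynomials of the Fourier coordinates of $\mathbf z$. By Mehler's formula, $\varphi_t(\mathbf y_t)-\mathbf s$ is obtained by multiplying the coefficient with multi-index $(j_i)$ by $\prod_i(r_{t_1}(\lambda_i)/r_t(\lambda_i))^{j_i}\le1$. With $j=\sum_ij_i$, (9) bounds the $\theta$-derivative of this multiplier in absolute value by

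$$K_hje^{-j(\theta-\theta_1)}\le\frac{K_h}{e^{\theta-\theta_1}-1}.$$

Therefore

$$\|\varphi_t(\mathbf y_t)-\mathbf s\|_{L^2}\le\mathsf m,\qquad\Big\|\frac d{d\theta}\varphi_t(\mathbf y_t)\Big\|_{L^2}\le\frac{K_h\mathsf m}{e^{\theta-\theta_1}-1}.\tag{12}$$

The rescaled flow $\bar{\mathbf y}_t=\beta_t^{-1}\Sigma_t^{1/2}\mathbf w_t$ has the law of $\mathbf y_t$, and its velocity is the conditional mean of $\dot{\mathbf y}_t$. By the chain rule, the derivative of $\varphi_t(\bar{\mathbf y}_t)$ is the conditional mean of the derivative of $\varphi_t(\mathbf y_t)$. Jensen's inequality, used as in [18], transfers the second bound in (12) to the flow. Integrating from $\theta_1+\zeta$ to infinity gives

$$\|\varphi_1(\Phi^h)-\varphi_{t_2}(\bar{\mathbf y}_{t_2})\|_{L^2}\le K_h\mathsf m\log\frac1{1-e^{-\zeta}}.$$

The pair $(\bar{\mathbf y}_{t_2},\mathbf s^\sharp)$ has the law of $(\mathbf y_{t_2},\mathbf s)$, so $\|\varphi_{t_2}(\bar{\mathbf y}_{t_2})-\mathbf s^\sharp\|_{L^2}\le\mathsf m$. Finally,

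$$\|\Phi^h-\varphi_1(\Phi^h)\|_{L^2}=\|\mathbf x_1-\varphi_1(\mathbf x_1)\|_{L^2}\le\|\mathbf x_1-\mathbf s\|_{L^2}+\mathsf m .$$

Add the three bounds. ∎

## Appendix B: Proof of Theorem 1

Fix $\xi\in(0,1/20)$, to be chosen at the end in terms of $\tau$. By continuity there is $u\in(0,2)$ with

$$\frac u2+\xi^2J(1)=1,\qquad\text{where}\quad J(v)=\tfrac12\log(1+\gamma v),\quad\gamma=\frac u{1+\xi^2u}.\tag{13}$$

In this appendix, $o(1)$ denotes a quantity that vanishes when we let $N\to\infty$, then $k\to\infty$, and then $\rho\to0$. All such estimates are uniform in $R$ and in the node sets involved. Constants in $O(\cdot)$ do not depend on $N,k,\rho,R$. With $H$ denoting Shannon entropy,

$$m=(1+o(1))\xi^2\omega N=o(N),\qquad\rho N=o(m),\qquad H(\mathbf s)=\omega N+o(m).$$

### Step 1. The spectrum

Set $\mathbf M=\ell\bar f^2(\mathbf I-\mathbf L)$, $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^\top/N$, $\mathbf B_0=\mathbf F/\sqrt k$ and $\mathbf B=\mathbf B_0\boldsymbol\Pi$. We claim that $\mathbf M=\mathbf V^\top\mathbf G\mathbf V$, where $\mathbf V\in\mathbb R^{m\times N}$ has orthonormal rows, $\mathbf G\succeq\mathbf 0$, and

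$$\mathbb E\|\mathbf G^{1/2}-\mathbf I\|_F^2=o(m),\qquad\mathbb E\|\mathbf B-\mathbf V\|_F^2=o(m),\qquad\mathbb E\|\mathbf M\|_F^2\le(4+o(1))m.\tag{14}$$

The diagonal entries of $\mathbf B_0\mathbf B_0^\top$ have mean one and variance at most $\mathbb Ef^4/k$. Off-diagonal entries vanish within a layer, and have second moment at most $1/N+k^2/N^2$ across layers. Hence $\mathbb E\|\mathbf B_0\mathbf B_0^\top-\mathbf I\|_F^2=o(m)$. Also, $\mathbb E\|\mathbf B-\mathbf B_0\|_F^2=\mathbb E\|\mathbf B_0\mathbf 1\|^2/N\le2\ell=o(m)$.

Let $d_i$ be the weighted degree and put $\chi_i^2=\ell k\bar f^2/d_i$. Then $\mathbf M=\widehat{\mathbf B}^\top\widehat{\mathbf B}$ with $\widehat{\mathbf B}=\mathbf B_0\operatorname{diag}(\chi_i)$. For fixed $\rho$, the variable $\chi_i^{-2}$ is an average of $\ell$ i.i.d. nonnegative terms, with bounded second moment and with mean tending to one. So $\chi_i\to1$ in probability, and the lower-tail Chernoff bound gives $\mathbb P(\chi_i^2>2)\le e^{-c_\rho\ell}$. As $\chi_i^2\le C_\rho k$ always, $\mathbb E(\chi_i-1)^2\to0$ for fixed $\rho$. Thus $\mathbb E\|\widehat{\mathbf B}-\mathbf B_0\|_F^2=o(m)$.

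Take the polar decomposition $\widehat{\mathbf B}=\mathbf G^{1/2}\mathbf V$. The vector of singular values is 1-Lipschitz in Frobenius norm, so

$$\|\widehat{\mathbf B}-\mathbf V\|_F=\|\mathbf G^{1/2}-\mathbf I\|_F\le\|\widehat{\mathbf B}-\mathbf B_0\|_F+\|\mathbf B_0\mathbf B_0^\top-\mathbf I\|_F .$$

This proves the first two claims. For the third, entries of $\mathbf M$ with $\chi_i^2,\chi_j^2\le2$ contribute at most $4\|\mathbf B_0\mathbf B_0^\top\|_F^2$. Each row of $\mathbf M$ has norm at most $\ell$, so the other entries contribute at most $2N\ell^2e^{-c_\rho\ell}=o(m)$ in expectation.

Since $\mathbf x_1-\mathbf s=\xi\mathbf n+\omega^{-1/2}\mathbf M(\mathbf s+\xi\mathbf n)$, (14) gives

$$\|\mathbf x_1-\mathbf s\|_{L^2}\le(4\xi+o(1))\sqrt N.\tag{15}$$

Define $t_0$ by $r_{t_0}(1)^2=u\omega$, and let $t$ be within $o(1)$ of $t_0$ in logit time. On $\ker\mathbf V$ we have $\lambda=1$ and $g=1$. An eigenvalue $y\le2$ of $\mathbf G$ corresponds to $\lambda=1-y/(\ell\bar f^2)=1-o(1)$. There, (9) and the continuity of $h$ give $e_t=\sqrt u\,y+o(1)$. Because $0\le q_t\le\xi^{-2}$ everywhere, (14) yields

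$$\mathbf Q_t=c_t(\mathbf I-\mathbf V^\top\mathbf V)+\mathbf V^\top\boldsymbol\Gamma_t\mathbf V,\qquad c_t=(u+o(1))\omega,\qquad\mathbb E\|\boldsymbol\Gamma_t-\gamma\mathbf I\|_F^2=o(m).\tag{16}$$

By (13), it follows that

$$\tfrac12\mathbb E\log\det(\mathbf I+\mathbf Q_t)=\tfrac u2\omega N+mJ(1)+o(m)=H(\mathbf s)+o(m).\tag{17}$$

### Step 2. A Gaussian comparison

**Lemma 3.** *Let $\mathbf F,\mathbf F'$ have the same groups. Suppose the strength pairs $(f_{ij},f'_{ij})$ are i.i.d., independent of the groups, with both marginals as in Section III-A. Let $\mathbf v^1,\dots,\mathbf v^p$, $p\le5$, be deterministic vectors with zero sum, each taking at most $C_\rho$ values, all bounded by $C_\rho$. Put $\mathbf U^j=\mathbf F^j\mathbf v^j/\sqrt k$ with $\mathbf F^j\in\{\mathbf F,\mathbf F'\}$. If $\phi\ge0$ has supremum and Lipschitz constant $O(1)$, then uniformly in these choices*

$$\mathbb E\prod_{a=1}^m\phi(U^1_a,\dots,U_a^p)\le\big(\mathbb E\phi(\mathbf g)+o(1)\big)^m,$$

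*where $\mathbf g$ is centered Gaussian with covariances $\mathbb E[f^jf^{j'}]\,\langle\mathbf v^j,\mathbf v^{j'}\rangle/N$.*

*Proof.* The layers are independent, so consider one. Classify the nodes by $(v_i^1,\dots,v_i^p)$, and replace the class sizes by independent Poisson variables with the same means. Each equals its mean with probability at least $1/(e\sqrt N)$. As $\phi\ge0$, the replacement costs a factor polynomial in $N$.

After the replacement, the vectors attached to the groups are i.i.d. With $\mathbf X_i=(f^jv_i^j)_j$, their log characteristic function is

$$\frac kN\sum_i\mathbb E\big[e^{\mathrm i\langle\mathbf y,\mathbf X_i\rangle/\sqrt k}-1\big].$$

The linear term vanishes because the $\mathbf v^j$ have zero sum. The quadratic term is that of $\mathbf g$, and the remainder is at most $C'_\rho\|\mathbf y\|^3/\sqrt k$. By Lévy's theorem, applied along subsequences with convergent covariance, the bounded-Lipschitz distance to $\mathbf g$ tends to zero uniformly as $k\to\infty$. The $m$-th root of the polynomial factor tends to one as $N\to\infty$. ∎

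The covariances used below are $O(1)$, and $\mathbb E\phi(\mathbf g)$ is uniformly continuous in them. By passing to limit points, we may treat covariances that are $o(1)$ as zero.

For a node set $X$ define

$$v(X)=\frac{|X|}{\rho N},\qquad\mathbf U_X=\sqrt{\frac{\gamma}{\rho(1-\rho)}}\;\mathbf B\mathbf 1_X .$$

Then $\mathbf U_X$ is additive over disjoint sets, and $\mathbf U_S=\sqrt\gamma\,\mathbf B\mathbf s$. For sets with $v\le2$, the Gaussian counterpart of $\mathbf U_X$ has variance $\gamma v(X)+o(1)$. Counterparts of disjoint sets have covariance $O(\rho)$, even if one of them is built from $\mathbf F'$.

### Step 3. Admissible sets

Fix $\delta\in(0,u/2]$. Choose $T$ so that $\mathbb E\min(G^2,T)\ge(1-\delta/4)\mathbb EG^2$ for every centered Gaussian $G$ of variance at most $1+2\gamma$. For $v\in[0,2]$, define the truncated log likelihood ratio

$$\psi_v(x,y)=J(v)-\frac{x^2}2+\frac{\min(y^2,T)}{2(1+\gamma v)} .$$

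The functions $e^{\psi_v}$ are uniformly bounded and Lipschitz. Each is at most the $\mathcal N(0,1)$ density at $x$ divided by the $\mathcal N(0,1+\gamma v)$ density at $y$. Hence, for every real $y$,

$$\mathbb E\,e^{\psi_v(y-G,\,y)}\le1\quad\text{if }G\sim\mathcal N(0,\gamma v),\tag{18}$$

$$\mathbb E\,e^{\psi_v(G-y,\,G)}\le1\quad\text{if }G\sim\mathcal N(0,1+\gamma v).\tag{19}$$

For $\mathbf y\in\mathbb R^N$, let $\mathcal C(\mathbf y)=\{i:y_i\ge\sqrt{(u-\delta)\Lambda}\}$. Given the graph, $\mathbf Y\in\mathbb R^m$ and $\mathbf y$, call a set $S$ *admissible* for $(\mathbf Y,\mathbf y)$ if the following hold.

- **(A1)** $\big||S|-\rho N\big|\le N^{2/3}$, $\ |S\setminus\mathcal C(\mathbf y)|\le\delta\rho N$, and $|\mathcal C(\mathbf y)|\le N\rho^{u/2-\delta}$.
- **(A2)** For every $X\subseteq S$, with $v=v(S\setminus X)$,
$$\sum_{a=1}^m\psi_v\big((\mathbf Y-\mathbf U_S)_a,(\mathbf Y-\mathbf U_X)_a\big)\ge m(J(v)-\delta).$$

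Suppose $|\mathcal C(\mathbf y)|\le N\rho^{u/2-\delta}$. Using $\binom nj\le e^{\rho N}(n/\rho N)^j$ and (13), the number of sets $Z$ with $v(Z)=v\le2$ and $|Z\setminus\mathcal C(\mathbf y)|\le\delta\rho N$ is at most

$$Ne^{2\rho N}\exp\big(\omega N[v(1-\tfrac u2+\delta)+\delta]\big)\le\exp\big(m[vJ(1)+3\delta/\xi^2+o(1)]\big).\tag{20}$$

**Lemma 4.** *Let the active set $S$, the graph and $\mathbf n'\sim\mathcal N(\mathbf 0,\mathbf I_m)$ be independent. If $\mathbb E\|\mathbf Y-\mathbf U_S-\mathbf n'\|^2=o(m)$, then (A2) holds with probability $1-o(1)$.*

*Proof.* With probability $1-o(1)$ we have $|S|\le2\rho N$ and $\|\mathbf Y-\mathbf U_S\|^2\le(1+\delta)m$.

Fix $S$ of that size and $X\subseteq S$. Apply Lemma 3 to $\mathbf U_{S\setminus X}$ with $\phi(x)=\mathbb E\exp(-\epsilon\min((x+n'_1)^2,T))$ and $\epsilon=\delta/(4T^2)$. Markov's inequality and $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give

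$$\mathbb P\Big(\sum_a\min\big((\mathbf U_{S\setminus X}+\mathbf n')_a^2,T\big)\le(1-\tfrac\delta2)(1+\gamma v)m\Big)\le e^{-m(\delta^2/(32T^2)-o(1))}.$$

There are only $2^{|S|}=e^{o(m)}$ subsets $X$. The function $\min(y^2,T)$ is Lipschitz, and the difference between $\mathbf Y-\mathbf U_X$ and $\mathbf U_{S\setminus X}+\mathbf n'$ does not depend on $X$. So with probability $1-o(1)$, for all $X\subseteq S$,

$$\sum_a\min\big((\mathbf Y-\mathbf U_X)_a^2,T\big)\ge(1-\delta)(1+\gamma v)m .$$

Together with the bound on $\|\mathbf Y-\mathbf U_S\|^2$, this is (A2). ∎

### Step 4. Decoding at time $t_0$

We show that

$$\epsilon_0:=\big(H(\mathbf s)-\mathbb E\,\mathsf I(\mathbf Q_{t_0})\big)/m=o(1).\tag{21}$$

Consider the auxiliary observations $\mathbf Y=\mathbf U_S+\mathbf n'$ and $\mathbf y=\sqrt{u\omega}\,\mathbf s+\mathbf n''$, with independent standard Gaussian noises. Their Gram matrix is $\mathbf Q^\circ=\gamma\mathbf B^\top\mathbf B+u\omega\mathbf I$. By (14) and (16), the expected trace norm of $\mathbf Q^\circ-\mathbf Q_{t_0}$ is $o(m)$. It therefore suffices to prove $H(\mathbf s\mid\mathbf Y,\mathbf y,\mathbf F)=o(m)$.

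Let $\mathcal A$ be the list of sets admissible for $(\mathbf Y,\mathbf y)$. Active entries of $\mathbf y$ have mean $\sqrt{u\Lambda(1-\rho)}$, and $\mathbb E|\mathcal C(\mathbf y)|\le N(\rho^{(u-\delta)/2}+\rho)$. Markov's inequality gives (A1) for the true set with probability $1-o(1)$. By Lemma 4, $\mathbb P(S\in\mathcal A)=1-o(1)$.

Condition on $(S,\mathbf y)$ with $|S|\le2\rho N$, and let $S'$ satisfy (A1). Put $X=S\cap S'$, $Z=S'\setminus S$ and $v=v(Z)\le1+o(1)$. Then

$$\mathbf Y-\mathbf U_X=\mathbf U_{S\setminus X}+\mathbf n',\qquad\mathbf Y-\mathbf U_{S'}=\mathbf Y-\mathbf U_X-\mathbf U_Z .$$

The sets $Z$ and $S\setminus X$ are disjoint. Lemma 3, (18) and Markov's inequality give $\mathbb P(S'\in\mathcal A)\le e^{-m(J(v)-\delta-o(1))}$. By concavity, $J(v)\ge vJ(1)-o(1)$. Summing over $X$ and $Z$ with (20), the conditional expectation of $|\mathcal A|$ is at most $e^{m(4\delta/\xi^2+o(1))}$.

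Bound the conditional entropy by the cross-entropy against an equal mixture of the source law $P$ and the uniform law on $\mathcal A$:

$$H(\mathbf s\mid\mathbf Y,\mathbf y,\mathbf F)\le\log2+\mathbb E\big[1_{S\in\mathcal A}\log|\mathcal A|\big]+\mathbb E\big[1_{S\notin\mathcal A}\log(1/P(\mathbf s))\big].$$

The second term is at most $m(4\delta/\xi^2+o(1))$ by Jensen's inequality. The third is $o(m)$, because $\log(1/P(\mathbf s))\le\Lambda|S|+2\rho N$ has $L^2$ norm $O(m)$. Since $\delta$ can be arbitrarily small, (21) follows.

### Step 5. The output encodes an admissible set

Let $\zeta=\sqrt{\epsilon_0+m/N}=o(1)$. Let $t_1$ and $t_2$ exceed $t_0$ by $\zeta$ and $2\zeta$ in logit time, and write $\mathbf w=\mathbf w_{t_2}$.

By (17), (21) and monotonicity of $\mathsf I$, we have $\mathbb E\mathcal K_{t_2}=o(m)$. By (16), $\operatorname{tr}\mathbf A_{t_2}^2=O(m)$. Lemma 1, with $\epsilon$ arbitrarily small, gives

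$$\mathbb E\|\mathbf w-\mathbf z\|^2=o(m).\tag{22}$$

Next, (9) gives $c_{t_1}-c_{t_0}\ge(2-o(1))u\omega\zeta$ and $\mathbf Q_{t_1}-\mathbf Q_{t_0}\succeq(c_{t_1}-c_{t_0})(\mathbf I-\mathbf V^\top\mathbf V)$. Hence

$$\epsilon_0m\ge\mathbb E[\mathsf I(\mathbf Q_{t_1})-\mathsf I(\mathbf Q_{t_0})]\ge\tfrac12(c_{t_1}-c_{t_0})\big(\mathbb E\operatorname{tr}\mathsf M(\mathbf Q_{t_1})-m\big).$$

It follows that $\mathbb E\operatorname{tr}\mathsf M(\mathbf Q_{t_1})=O(\zeta N)$. Draw $\mathbf s^\sharp$ as in Lemma 2, with active set $S^\sharp$. Since $\sqrt\zeta\log(1/\zeta)=o(1)$, Lemma 2 and (15) give

$$\|\Phi^h-\mathbf s^\sharp\|_{L^2}\le(4\xi+o(1))\sqrt N.\tag{23}$$

Obtain $\bar{\mathbf z}$ by clipping the entries of $\mathbf z$ to $[-\Lambda,\Lambda]$ and rounding them toward zero to multiples of $\rho$. Then $\mathbb E\bar z_i=0$ and $\mathbb E(\bar z_i-z_i)^2=o(1)$. From now on, set

$$\mathbf Y=\sqrt{1+\gamma}\,\mathbf B\bar{\mathbf z}.$$

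We claim that $S^\sharp$ is admissible for $(\mathbf Y,\mathbf z)$ with probability $1-o(1)$. Write $\mathbf A=\mathbf A_{t_2}$. Because $\mathbf s^\sharp$ is a posterior draw,

$$\mathbf w=\mathbf A\mathbf s^\sharp+(\mathbf I-\mathbf A^2)^{1/2}\mathbf n^\sharp,$$

where $\mathbf s^\sharp$ has the source law, $\mathbf n^\sharp$ is standard Gaussian, and these two and the graph are independent.

*Condition (A2).* Write $\approx$ for equality up to mean squared error $o(m)$. Then

$$\mathbf Y\approx\sqrt{1+\gamma}\,\mathbf V\mathbf z\approx\sqrt{1+\gamma}\,\mathbf V\mathbf w\approx\sqrt\gamma\,\mathbf V\mathbf s^\sharp+\mathbf V\mathbf n^\sharp\approx\mathbf U_{S^\sharp}+\mathbf V\mathbf n^\sharp .$$

The first and last steps use (14) and the fact that each of $\mathbf z$ and $\mathbf s^\sharp$ is independent of the graph. The second uses (22), and the third uses (16). Lemma 4 applies with $\mathbf n'=\mathbf V\mathbf n^\sharp$.

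*Condition (A1).* The bounds on $|S^\sharp|$ and $|\mathcal C(\mathbf z)|$ follow from Chebyshev's and Markov's inequalities. We have $\mathbf A\succeq\sqrt{c_{t_2}/(1+c_{t_2})}\,(\mathbf I-\mathbf V^\top\mathbf V)$ and $\operatorname{tr}\mathbf V^\top\mathbf V=o(N)$. So all but $o(N)$ nodes satisfy $A_{ii}\ge\sqrt{(u-o(1))\omega}$.

For such a node, given the graph and $i\in S^\sharp$, the entry $w_i$ has mean at least $\sqrt{(u-o(1))\Lambda}$ and variance at most one. Thus the expected number of active nodes with $w_i<\sqrt{(u-\delta/2)\Lambda}$ is $o(\rho N)$. By (22), the expected number of nodes with $w_i\ge\sqrt{(u-\delta/2)\Lambda}$ but $i\notin\mathcal C(\mathbf z)$ is $o(m)/\Lambda=o(\rho N)$. This proves the claim.

### Step 6. An overlap gap

By strict concavity,

$$\kappa:=\min_{v\in[\xi,1-\xi]}\big(J(v)-vJ(1)\big)>0 .$$

Taking $v=1-\xi$ shows that $\kappa\le\xi J(1)$. Fix $\delta=\min(\xi^2\kappa/16,u/2)$.

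Iterate one of the two perturbations of Section III-A, leaving everything else fixed. This gives a stationary reversible Markov chain on groups, phases and seeds. Run it for $n$ steps, where $n$ is the smallest even integer that is at least $N\Lambda/\nu$. Each state has its own $(\mathbf Y,\mathbf z)$ and its own admissible sets.

**Lemma 5.** *For $\rho$ small enough and then $k$ large enough, there is $c>0$, independent of $\nu$, such that the following hold with probability at least $1-e^{-cN}$ for large $N$.*

*(a) If $S$ is admissible at step $0$ and $S'$ at some step $j\le n$, then $v(S'\setminus S)\notin[\xi,1-\xi]$.*

*(b) If $S$ is admissible at step $0$ and $S'$ at step $n$, then $v(S'\setminus S)>1-\xi$.*

*Proof.* By Hoeffding's inequality, outside an event of exponentially small probability, $\|\boldsymbol\Pi\bar{\mathbf z}^j\|^2/N$ is within $\rho$ of $\mathbb E\bar z_1^2$ at every step. For the seed chain we may also assume $|\langle\boldsymbol\Pi\bar{\mathbf z}^0,\boldsymbol\Pi\bar{\mathbf z}^n\rangle|\le2\rho N$, because $(1-\nu/N)^n\le\rho$. Condition on such seeds. The graphs are independent of them, so Lemma 3 applies to any two steps.

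Use primes for step $j$. The Gaussian counterparts of $\mathbf Y$ and $\mathbf Y'$ have variance $1+\gamma+o(1)$. Their covariances with those of $\mathbf U_X$ and $\mathbf U'_X$, for $v(X)\le2$, are $O(\Lambda\sqrt\rho)=o(1)$.

For $S,S'$ satisfying (A1) at their respective steps, put $X=S\cap S'$, $Z=S'\setminus S$ and $v=v(Z)$. By (20), the number of such pairs with a given $v$ is at most

$$\exp\big(m[(1+v)J(1)+6\delta/\xi^2+o(1)]\big).\tag{24}$$

(a) Apply (A2) to $S$ with the empty subset, and to $S'$ with the subset $X$. If both sets are admissible, the sum over groups of

$$\psi_{v(S)}(Y-U_S,\,Y)+\psi_v(Y'-U'_X-U'_Z,\,Y'-U'_X)$$

is at least $m(J(1)+J(v)-2\delta-o(1))$. In the Gaussian comparison, $U'_Z$ is independent of the other four variables, and $U_S$ is independent of $Y$. Integrate first over $U'_Z$ and then over $U_S$. By (18), the exponential of the displayed expression has mean at most one.

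Lemma 3, Markov's inequality and (24) now bound the expected number of admissible pairs with a given $v\in[\xi,1-\xi]$ by

$$\exp\big(-m[J(v)-vJ(1)-8\delta/\xi^2-o(1)]\big)\le e^{-m(\kappa/2-o(1))}.$$

(b) At $j=n$, the counterparts of $\mathbf Y$ and $\mathbf Y'$ have covariance $o(1)$. For the seed chain this was assumed above. For the graph chain, put $\epsilon=\sqrt{\nu/N}$. The nontrivial eigenvalues of the phase walk are $\sin(\pi l\epsilon)/(\pi l\epsilon)$, $l\ge1$, which have modulus at most $1-\epsilon^2$ when $\epsilon\le1/\pi$. Hence $0\le\mathbb E[ff']\le\bar f^2+\rho=o(1)$.

Apply (A2) to both sets with the empty subset. The sum over groups of

$$\psi_{v(S)}(Y-U_S,Y)+\psi_{v(S')}(Y'-U'_{S'},Y')$$

is then at least $m(2J(1)-2\delta-o(1))$. In the Gaussian comparison, $Y$, $Y'$ and $(U_S,U'_{S'})$ are independent, so (19) bounds the exponential moment by one. The expected number of admissible pairs with a given $v\le1-\xi$ is at most

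$$\exp\big(-m[(1-v)J(1)-8\delta/\xi^2-o(1)]\big)\le e^{-m(\kappa/2-o(1))}.$$

There are polynomially many values of $j$ and $v$, and $m=\ell N/k$. A union bound finishes the proof. ∎

### Step 7. Conclusion

Fix $\rho$ and $k$ so that, for large $N$, Lemma 5 holds, the right-hand sides of (15) and (23) are at most $5\xi\sqrt N$, and $S^\sharp$ is admissible with probability at least $1-\xi/2$.

Attach to each state of the chain a conditionally independent draw $S^j$ of $S^\sharp$, with source vector $\mathbf s^j$. The enlarged chain is still stationary and reversible. Call a transition *good* if both of its sets are admissible and they share at least $3\xi\rho N$ nodes. Let $p$ be the probability of this symmetric event.

The operator $(\mathsf G\phi)(x)=\mathbb E[1_{\rm good}\,\phi(x')\mid x]$ is self-adjoint. Since $n$ is even, the spectral theorem and Jensen's inequality give the correlation bound of the kind used in [15]:

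$$\mathbb P(\text{all }n\text{ transitions are good})=\langle1,\mathsf G^n1\rangle\ge\langle1,\mathsf G1\rangle^n=p^n .$$

Suppose all transitions are good and the conclusions of Lemma 5 hold. Let $v_j=v(S^j\setminus S^0)$, so $v_0=0$. If $v_j<\xi$, then for large $N$

$$v_{j+1}\le v(S^{j+1}\setminus S^j)+v_j\le(1+\xi-3\xi)+\xi=1-\xi .$$

Part (a) then forces $v_{j+1}<\xi$. By induction $v_n<\xi$, which contradicts part (b). Therefore $p^n\le e^{-cN}$. For large $N$ we have $n\le2N\Lambda/\nu$, so $p\le e^{-c\nu/(2\Lambda)}$. Choose $\nu$ so that $p\le\xi$.

With probability at least $1-2\xi$, the sets $S^0,S^1$ are both admissible and share fewer than $3\xi\rho N$ nodes. On that event,

$$\|\mathbf s^0-\mathbf s^1\|^2=\frac{|S^0\triangle S^1|}{\rho(1-\rho)}\ge2(1-4\xi)N .$$

By (23), the outputs at steps $0$ and $1$ are at $L^2$ distance at least $(\sqrt{2(1-6\xi)}-10\xi)\sqrt N$. By (15), $\|\mathbf x_1\|_{L^2}\le(1+5\xi)\sqrt N$. Taking $\xi$ small in terms of $\tau$ proves (5) for the graph chain and (6) for the seed chain. ∎

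## Appendix C: Proof of Corollary 1

Norms and inner products are in $L^2$ over the graph and the seed. Write $\Phi=\Phi^h$, so that $\|\Phi\|^2\ge N$. We may assume $\Psi\in L^2$.

The seed-resampling operator $\mathsf T$ satisfies $0\preceq\mathsf T\preceq\mathsf{Id}$, and (6) says that $\langle\Phi,\mathsf T\Phi\rangle\le\tau\|\Phi\|^2$. Let

$$E^2=\langle\Psi,(\mathsf{Id}-\mathsf T)\Psi\rangle=\tfrac12\mathbb E\|\Psi(\widetilde{\mathbf z})-\Psi(\mathbf z)\|^2 .$$

Cauchy–Schwarz for $\mathsf T$ and for $\mathsf{Id}-\mathsf T$ gives

$$\langle\Psi,\Phi\rangle\le(\sqrt\tau\,\|\Psi\|+E)\,\|\Phi\| .$$

If $\Psi$ is $K$-Lipschitz, then $E^2\le\nu K^2$. Expanding the square gives

$$\|\Psi-\Phi\|^2\ge\big(1-\tau-2K\sqrt{\nu/N}\big)\|\Phi\|^2.\tag{25}$$

On functions of $n_0$ given seed entries, $\mathsf T\succeq(1-\nu/N)^{n_0}\mathsf{Id}$. So if each output entry depends on at most $n_0$ seed entries, then $E^2\le(\nu n_0/N)\|\Psi\|^2$. The relative squared error is then at least $1-(\sqrt\tau+\sqrt{\nu n_0/N})^2$. This proves the first assertion.

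Let $\Psi$ be the generator of the drift $\mathbf b$. Grönwall's inequality shows that $\Psi$ is $Re^{m_b}$-Lipschitz. Applied along the optimal flow, whose marginals are those of $\mathbf x_t$, it also gives $\|\Psi-\Phi\|^2\le e^{2m_b}\mathcal L(\mathbf b)$. If $R^2e^{2m_b}<N/(64\nu)$, then (25) and $\tau\le1/2$ give $e^{2m_b}\mathcal L(\mathbf b)\ge N/4$. Hence (7) holds in either case. ∎

## Appendix D: Proof of Theorem 2

**The SNR is nearly flat.** Let $\eta=|h|$ and $G=g\sinh\eta/\eta$. Then

$$e_t=\frac GR\big(\eta\coth((1-t)\eta)-\eta\coth\eta\big)=\frac GR\Big(\frac t{1-t}-\zeta_t\Big),\qquad0\le\zeta_t\le\eta,$$

because $\coth y-1/y$ increases from $0$ to $1$. The function $q(e)=e^2/(1+\xi^2e^2)$ satisfies $0\le q'\le1/\xi$ and $eq'\le1/(2\xi^2)$. Dropping $\zeta_t$ therefore increases $q_t$ by at most the second term of (8), and the resulting function oscillates by at most the first term. Thus $\operatorname{osc}_{\mathcal D}q_t\le\Delta$ for all $t$.

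**Posterior variances.** Put $\bar q_t=\max_{\mathcal D}q_t$. The posterior (10) has the form

$$\pi(d\mathbf s)\propto e^{\langle\mathbf y,\mathbf s\rangle+\frac12\mathbf s^\top\mathbf J\mathbf s}\prod_ie^{-\bar q_ts_i^2/2}P(ds_i),\qquad\mathbf 0\preceq\mathbf J\preceq\Delta\mathbf I,$$

with $\mathbf y=\mathbf C_t\mathbf w$ and $\mathbf J=\bar q_t\mathbf I-\mathbf Q_t$. Following [16], let $\boldsymbol\chi=\mathbf J^{1/2}\mathbf s+\mathbf n'$, with $\mathbf n'$ standard Gaussian. Given $\boldsymbol\chi$, the sources are independent. The negative log density of $\boldsymbol\chi$ has Hessian

$$\mathbf I-\mathbf J^{1/2}\operatorname{Cov}(\mathbf s\mid\boldsymbol\chi)\mathbf J^{1/2}\succeq(1-\Delta\bar s^2)\mathbf I\succeq\tfrac12\mathbf I .$$

For a function $\phi$ of $\mathbf s$, the Brascamp–Lieb variance inequality gives

$$\operatorname{Var}\mathbb E[\phi\mid\boldsymbol\chi]\le2\,\mathbb E\|\mathbf J^{1/2}\operatorname{Cov}(\mathbf s,\phi\mid\boldsymbol\chi)\|^2\le2\Delta\bar s^2\,\mathbb E\operatorname{Var}(\phi\mid\boldsymbol\chi).$$

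Hence $\operatorname{Var}_\pi\phi\le2\,\mathbb E\operatorname{Var}(\phi\mid\boldsymbol\chi)$. Apply this to linear functions and, with the Efron–Stein inequality, to quadratic ones. For symmetric $\mathbf X$,

$$\operatorname{Cov}_\pi(\mathbf s)\preceq2\bar s^2\mathbf I,\qquad\operatorname{Var}_\pi\big(\tfrac12\mathbf s^\top\mathbf X\mathbf s\big)\le8\bar s^2\,\mathbb E_\pi\|\mathbf X\mathbf s\|^2+8\bar s^4\|\mathbf X\|_F^2.\tag{26}$$

In particular, $\|\operatorname{Cov}_\pi(\mathbf s,\phi)\|^2\le2\bar s^2\operatorname{Var}_\pi\phi$.

**Part (i).** The responses of $\mathbf A_t,\mathbf C_t,\mathbf D_t,\mathbf Q_t$ and $\Sigma_t^{\pm1/2}$ are smooth in a neighborhood of the compact set $[0,1]\times\mathcal D$. The Jacobian of $\boldsymbol\mu_t$ is $\operatorname{Cov}_\pi(\mathbf s)\mathbf C_t$. By (26), the field in (11) has Lipschitz constant at most

$$\|\mathbf D_t\|_2\big(1+2\bar s^2(1+\xi^{-2})\big).\tag{27}$$

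Undoing the whitening and applying Grönwall's inequality proves (i).

**Part (ii).** Move along the segment from $\mathbf L$ to $\widetilde{\mathbf L}$, on which the spectrum stays in $\mathcal D$. Denote the derivative along it by a prime, and let $d=\|\widetilde{\mathbf L}-\mathbf L\|_F$. The divided-difference formula gives $\|f(\mathbf L)'\|_F\le d\max_{\mathcal D}|\partial_\lambda f|$ for smooth $f$. At fixed $\mathbf w$, the derivative of the field in (11) is

$$\mathbf D_t'(\boldsymbol\mu_t-\mathbf A_t\mathbf w)-\mathbf D_t\mathbf A_t'\mathbf w+\mathbf D_t\operatorname{Cov}_\pi\big(\mathbf s,\ \langle\mathbf C_t'\mathbf w,\mathbf s\rangle-\tfrac12\mathbf s^\top\mathbf Q_t'\mathbf s\big).$$

Evaluate it at $\mathbf w_t$, which has the law of $\mathbf W_t$. The second moment matrices of $\mathbf w_t$ and of $\boldsymbol\mu_t-\mathbf A_t\mathbf w_t$ are at most $\mathbf I$. Averaging the posterior over $\mathbf w_t$ returns the source law, so $\mathbb E\,\mathbb E_\pi\|\mathbf Q_t'\mathbf s\|^2=\|\mathbf Q'_t\|_F^2$.

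By (26), all three terms have $L^2$ norm at most a constant times $d$. The variational equation and (27) give the same bound for $\mathbf w_1'$. It also holds for $g(\mathbf L)'\mathbf w_1$, and hence for $(\Phi^h)'$. Integration along the segment proves (ii).

**Part (iii).** Replace $\mathbf J$ by zero. The posterior mean becomes $\sigma_t(\mathbf C_t\mathbf w)$, where $\sigma_t(y)$ is the mean of the scalar law proportional to $e^{ys-\bar q_ts^2/2}P(ds)$. Substituting this in (11) and undoing the whitening gives a drift of the stated form.

Along the segment from $\mathbf 0$ to $\mathbf J$, (26) with $\mathbf X=\mathbf J$ shows that the posterior mean changes by at most $6\bar s^3\Delta\sqrt N$, for every $\mathbf w$. By (27) and Grönwall's inequality, it remains to bound $\int_0^1\|\mathbf D_t\|_2\,dt$ independently of $R$.

By (9), $\partial_\theta a_t\le K_h\min(e_t,1/e_t)$ and

$$|\log e_t-\theta+\log R|\le\max_{\mathcal D}|h|+\max_{\mathcal D}|\log g|=:b .$$

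Therefore

$$\int_0^1\|\mathbf D_t\|_2\,dt\le(1+\xi^{-2})K_h\int_{\mathbb R}e^{b-|\theta-\log R|}\,d\theta=2(1+\xi^{-2})K_he^b .\qquad∎$$

## Appendix E: Proofs of Proposition 1 and Corollary 2

The function $h^\star$ is continuous and vanishes at zero. Extend it by a constant to $[0,2]$, and let $h$ be one of its Bernstein polynomials on that interval. Then $h(0)=0$ and $\min h^\star\le h\le0$, and $h\to h^\star$ uniformly as the degree grows. Since $y\mapsto\log(\sinh y/y)$ is 1-Lipschitz, the first term of (8) is at most $\xi^{-2}\max|h-h^\star|$. The second term vanishes as $R\to\infty$. This proves Proposition 1.

For Corollary 2, the response (3) satisfies $1\le g\le g(0)$ on $\mathcal D=[0,1]$, and the sources are bounded by $\bar s=\rho^{-1/2}$. Proposition 1 with $\Delta_0=\rho/2$ supplies $h'$ and $R$. The upper bound follows from Theorem 2(ii) and (4). The lower bound is (5), which holds for every $R$. ∎

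## References

[1] M. Schmidt and G. Mateos, "Stabilizing filters for graph signal generation," arXiv:2610.28318, 2026.

[2] M. Schmidt and G. Mateos, "Stability of flow models for graph signals," arXiv:2607.07510, 2026.

[3] M. Yang, "Topological Schrödinger bridge matching," in *Proc. ICLR*, 2025.

[4] K. Wyrwal et al., "Topological flow matching," 2026.

[5] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[6] S. Segarra, G. Mateos, A. G. Marques, and A. Ribeiro, "Blind identification of graph filters," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[7] D. Ghio, Y. Dandi, F. Krzakala, and L. Zdeborová, "Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective," *Proc. Natl. Acad. Sci.*, vol. 121, 2024.

[8] A. Montanari and V. Vu, "Computational bottlenecks for denoising diffusions," arXiv:2503.08028, 2025.

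[9] A. El Alaoui, A. Montanari, and M. Sellke, "Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization," in *Proc. FOCS*, 2022.

[10] D. Mikulincer and Y. Shenfeld, "On the Lipschitz properties of transportation along heat flows," arXiv:2201.01382, 2022.

[11] S. Chewi, K. Eichinger, and A.-A. Pooladian, "Near-Lipschitz stability of the Kim–Milman flow map," arXiv:2606.23383, 2026.

[12] Vimal K B, S. Rozada, A. G. Marques, E. Isufi, and H. J. Rad, "Graph signal generation via graph-aware diffusion models," arXiv:2611.27826, 2026.

[13] D. Gamarnik and I. Zadik, "Sparse high-dimensional linear regression. Estimating squared error and a phase transition," *Ann. Statist.*, vol. 50, 2022.

[14] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

[15] B. Huang and M. Sellke, "Strong low degree hardness for stable local optima in spin glasses," arXiv:2501.06427, 2025.

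[16] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, vol. 276, 2019.

[17] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," in *Proc. IEEE ISIT*, 2018.

[18] X. Liu, C. Gong, and Q. Liu, "Flow straight and fast: Learning to generate and transfer data with rectified flow," in *Proc. ICLR*, 2023.
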